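\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{openquestion}{Open Question}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle \bm{#1},\bm{#2}\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{A Sharp Threshold and Two-Point Concentration for the Discrepancy of Random Set Systems with Many Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random set system with far more elements than sets can be colored almost perfectly, and several papers have asked how many elements this takes. Let each of $n$ elements join each of $m$ sets independently with probability $p\le\frac12$. Hoberg and Rothvoss obtained discrepancy at most $1$ for $n\ge Cm^2\log m$ and $pm\ge C\log n$. Altschuler and Niles-Weed improved this to $n\ge Cm\log m$ for all $p$.

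We work in the whole regime $n/m\to\infty$ and show that the transition to discrepancy at most $1$ happens at $n=\frac m2\log_2\big(\frac\pi4 np(1-p)\big)+o(m)$. For $pm\to\infty$ this is $(1+o(1))\frac m2\log_2(pm)$. We also show that with high probability the discrepancy takes one of two explicit consecutive values. If $m\to\infty$ and $pm\ge C\log m$, the transition follows a Gaussian curve of width $\Theta(\sqrt m)$. If $pn\ge(\ln n)^8$ and $n$ exceeds the threshold by $\Omega(m)$, the failure probability is superpolynomially small.
\end{abstract}

\section{Introduction}

Consider $m$ subsets of $[n]$ with \emph{incidence matrix} $\bm A\in\{0,1\}^{m\times n}$. A \emph{coloring} is a vector $\bm x\in\{-1,1\}^n$, and the entries of $\bm A\bm x$ record how unevenly it splits the sets. The \emph{discrepancy} of the system is
\[
\disc(\bm A):=\min_{\bm x\in\{-1,1\}^n}\|\bm A\bm x\|_\infty .
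\]
Spencer~\cite{Spe85} showed that it is $O(\sqrt n)$ when $m=n$. If no element lies in more than $t$ sets, Beck and Fiala~\cite{BF81} proved the bound $2t-1$ and conjectured $O(\sqrt t)$. Their conjecture is established in a recent preprint of Guo, Fang and Lu~\cite{GFL26}. For random systems it had been studied by Ezra and Lovett~\cite{EL16} and by Bansal and Meka~\cite{BM19}.

Random systems with many elements do much better than these worst-case bounds. We use the model of Hoberg and Rothvoss~\cite{HR19}, in which the entries of $\bm A$ are independent and $\Pr[A_{ij}=1]=p\in(0,\frac12]$. Write $t:=pm$ for the expected number of sets containing an element. The main theorem of~\cite{HR19}, proved by Fourier analysis, says that $\disc(\bm A)\le1$ with probability $1-1/\mathrm{poly}(n)$ if $n\ge Cm^2\log m$ and $t\ge C\log n$. Franks and Saks~\cite{FS20} independently obtained a related result. Potukuchi~\cite{Pot18} used the second moment method to reach $n\ge Cm\ln m$ for $p=\frac12$. The best bound we know of is due to Altschuler and Niles-Weed~\cite{ANW22}, who showed that $n\ge Cm\ln m$ suffices for every $p$, with a leading constant that is optimal when $p$ is fixed.

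In the other direction, MacRury, Masa\v r\'ik, Pai and P\'erez-Gim\'enez~\cite{MMPP23} proved a lower bound of $\Omega(2^{-n/m}\sqrt{pn})$ for $m=O(n)$ and $pm,pn\to\infty$. It shows that about $\frac m2\log_2t$ elements are necessary for discrepancy $1$. For sparse systems this is far from the upper bound. For example, if $t$ is polylogarithmic, the two results place the threshold somewhere between $m\log\log m$ and $m\log m$.

We close this gap and locate the threshold up to $o(m)$ elements. Throughout, $m$ and $p$ may depend on $n$, and ``with high probability'' means with probability $1-o(1)$. Set
\[
\alpha_*:=\frac12\log_2\Big(\frac\pi4\,np(1-p)\Big).
\]

\begin{theorem}\label{thm:main}
Let $p\in(0,\frac12]$ and $n/m\to\infty$, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $n\ge(\alpha_*+\varepsilon)m$, then $\disc(\bm A)\le1$ with high probability. If moreover $pn\ge(\ln n)^8$, then for large $n$ the failure probability is at most $\exp(-c(pn)^{1/7})$, where $c>0$ is an absolute constant.
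\item[(b)] If $n\le(\alpha_*-\varepsilon)m$, then $\disc(\bm A)\ge2$ with high probability.
\end{enumerate}
\end{theorem}

For $t\to\infty$, solving $n=\alpha_*m$ gives $n=\frac m2\log_2\big(\frac\pi8(1-p)\,t\log_2t\big)+o(m)$. Under the hypotheses of~\cite{HR19} both $n/m$ and $pn$ are at least $\sqrt n$, so part~(a) contains their theorem, including its bound on the failure probability. When $pn\to\infty$, the hypothesis of~(a) already forces $n/m\to\infty$.

Below the threshold we can still name the discrepancy, up to a choice between two values. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:twopoint}
Let $p\in(0,\frac12]$ and $n/m\to\infty$, and put
\[
D:=\sqrt{np(1-p)}\cdot\Phi^{-1}\Big(\frac{1+2^{-n/m}}2\Big).
\]
Then $\disc(\bm A)\in\{\lfloor D\rfloor,\lceil D\rceil\}$ with high probability.
\end{theorem}

Here $D=(1+o(1))\,2^{-n/m}\sqrt{\frac\pi2np(1-p)}$. In the range $n/\log n\ll m\ll n$, even an upper bound of the right order was posed as an open problem in~\cite{MMPP23}. The corresponding rate was obtained for Gaussian entries by Turner, Meka and Rigollet~\cite{TMR20} and for Poisson entries in~\cite{ANW22}.

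Our third result describes the transition itself. Fix a coloring with $\lceil n/2\rceil$ plus signs, and let $P_\Delta(k)$ be the probability that a uniformly random $k$-subset of $[n]$ has imbalance at most $\Delta$ under it.

\begin{theorem}\label{thm:window}
Let $p\in(0,\frac12]$, $m\to\infty$, $n/m\to\infty$ and $t\ge C\ln m$, where $C$ is a large enough absolute constant. Let $\mu:=-\E[\log_2P_1(K)]$ for $K\sim\Bin(n,p)$. Then $\mu=\alpha_*+O(\frac1{pn})$ and
\[
\Pr[\disc(\bm A)\le1]=\Phi\Big(\frac{2(n-\mu m)}{\sqrt m}\Big)+o(1).
\]
\end{theorem}

For instance, if $p=\frac12$ and $n=\frac m2\log_2\frac{\pi n}{16}+(z+o(1))\sqrt m$, the probability tends to $\Phi(2z)$. The fluctuations are caused by parity: an odd set accepts the two signed sums $\pm1$, while an even set accepts only $0$.

It is instructive to compare this with the \emph{symmetric binary perceptron}~\cite{APZ19,PX21}, which has Gaussian entries, $m=\Theta(n)$ and discrepancy $\Theta(\sqrt n)$. There Altschuler~\cite{Alt22} bounded the width of the window by $O(\log n)$, and Sah and Sawhney~\cite{SS23} showed that it is constant. See also~\cite{AAP26} for a related model of random integer programs.

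The framework of our proof comes from earlier work. A conditional second moment over balanced colorings was used in~\cite{Pot18}, and conditioning on the set sizes in~\cite{ANW22}. Fourier inversion, with separate treatment of low and high frequencies, is the method of~\cite{KLP12,HR19}. Following the number of solutions as constraints are added one at a time is taken from~\cite{PX21,Alt22}. What we add are estimates for pairs of colorings that are uniform in the set size and in the target discrepancy, and a tail bound for a single added set.

\section{Overview and Preliminaries}

Vectors and matrices are printed in bold. The letters $C,c$ denote positive absolute constants that may change from line to line, and $X\lesssim Y$ means $X\le CY$. We always assume that $n$ exceeds a large constant. We abbreviate
\[
\alpha:=\frac nm,\qquad d:=pn,\qquad\sigma^2:=np(1-p),\qquad G(z):=2\Phi(z)-1 .
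\]
Write $n=2N+\delta$ with $\delta\in\{0,1\}$. A coloring is \emph{balanced} if its entries sum to $\delta$, and $\cB$ is the set of balanced colorings. Given an integer $\Delta\ge1$, we say that $\bm x$ \emph{fits} $\bm a\in\{0,1\}^n$ if $|\ip ax|\le\Delta$.

Conditioned on their sizes, the $m$ sets are independent and uniform. We will derive all three theorems from the following statement, in which the sizes are prescribed.

\begin{theorem}\label{thm:sizes}
There are absolute constants $C,c>0$ with the following property. Let $n\ge Cm$, and let $\Delta\ge1$ and $0\le k_1,\dots,k_m\le\frac34n$ be integers. Let the rows of $\bm A$ be independent, with row $i$ the indicator of a uniform $k_i$-subset of $[n]$. Put
\[
L:=n\ln2+\sum_{i=1}^m\ln P_\Delta(k_i).
\]
\begin{enumerate}
\item[(a)] $\Pr[\disc(\bm A)\le\Delta]\le e^L$.
\item[(b)] $\Pr[\disc(\bm A)>\Delta]\le C\big(\frac mn+n^2e^{B-L}\big)$ for $B=me^{-c\alpha}$. If $\kappa\ge\Delta^2$ and at least half of the $k_i$ are at least $\kappa$, then the same holds for $B=ne^{-c\kappa/(\alpha\Delta)}$.
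\item[(c)] Suppose that $\Delta=1$, that all $k_i$ lie in $[\kappa,3\kappa]$ for some $\kappa\ge C$, and that $L\ge me^{-c\alpha}+\sqrt n$. Then $\Pr[\disc(\bm A)>1]\le Cm\exp(-c\kappa^{1/7})$.
\end{enumerate}
\end{theorem}

Part~(a) is a union bound. For the rest we proceed in four steps.
\begin{enumerate}
\item[(1)] Two typical balanced colorings should fit a random set almost independently. Since $m$ such factors get multiplied, we want a relative error of $O(\frac1n)$ even for very small sets, which is more than a local limit theorem gives. We therefore use Fourier inversion to bound the \emph{second difference} of the joint probability as a function of the distance between the colorings. Symmetry and an exact averaging identity then control the linear and constant terms.
\item[(2)] If two colorings are close and one of them fits, we show that the other has a definite chance not to fit. Hence a solution has only about $e^B$ solutions near it in expectation, and part~(b) follows from Chebyshev's inequality.
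\item[(3)] For part~(c) we add the sets one by one. As long as most pairs of surviving colorings are nearly orthogonal, a new set is very unlikely to leave fewer than half of the expected number of survivors.
\item[(4)] For binomial sizes, $L$ is a sum of independent terms, and it remains to determine its sign and size.
\end{enumerate}

Besides Chernoff bounds and the Paley--Zygmund inequality, we use two classical facts. First, the expectation of a convex function of a sum sampled without replacement is at most the corresponding expectation with replacement~\cite{Hoe63}. In particular, Hoeffding's tail bound applies to hypergeometric variables. Second, suppose a martingale has increments bounded by $b$ in absolute value and conditional variances summing to at most $v$. Then it ends at least $z$ below its starting value with probability at most $\exp(-\frac{z^2}{2(v+bz)})$, by Freedman's inequality~\cite{Fre75}.

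\section{Properties of a single coloring}

From now on $\bm a$ is the indicator of a uniform $k$-subset of $[n]$, and we identify it with that subset. A coloring $\bm x$ fits $\bm a$ exactly when $\ip ax$ lies in
\[
I:=\{s\in\mathbb Z:\ |s|\le\Delta,\ s\equiv k\bmod 2\}=\{-(w-1),-(w-3),\dots,w-1\}.
\]
Here $w=w(k):=|I|$ equals $\Delta+1$ if $k\equiv\Delta\pmod2$, and equals $\Delta$ otherwise. We first check that balanced colorings are the most likely to fit.

\begin{lemma}\label{lem:best}
Every $\bm x\in\{-1,1\}^n$ fits $\bm a$ with probability at most $P_\Delta(k)$.
\end{lemma}
\begin{proof}
We may assume that $k>\Delta$. Then $\bm x$ fits $\bm a$ if and only if $\bm a$ contains between $j$ and $k-j$ plus signs, where $j:=\lceil\frac{k-\Delta}2\rceil\in[1,\frac k2]$. Negating $\bm x$ if necessary, we may assume that it has $r\ge n/2$ plus signs. Turning one minus into a plus changes the number of $k$-sets that it fits by
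\[
\binom r{j-1}\binom{n-1-r}{k-j}-\binom r{k-j}\binom{n-1-r}{j-1}.
\]
This is at most $0$. Indeed, the first product vanishes if $k-j>r$, and the ratio $\binom{n-1-r}q/\binom rq$ is non-increasing in $q\in\{0,\dots,r\}$. So the best choice is $r=\lceil n/2\rceil$.
\end{proof}

Summing over all $2^n$ colorings proves Theorem~\ref{thm:sizes}(a).

\begin{lemma}\label{lem:local}
Let $\bm x\in\cB$, $1\le k\le\frac45n$ and $v:=k(n-k)/n$.
\begin{enumerate}
\item[(i)] If $s\equiv k\pmod2$ and $|s|\le\min\{k,3\sqrt k\}$, then $\Pr[\ip ax=s]=\Theta(k^{-1/2})$.
\item[(ii)] If $\Delta^2\le k$, then $P_\Delta(k)=G(w/\sqrt v)\,e^{O(1/k)}=\Theta(\Delta/\sqrt k)$.
\item[(iii)] For every $\Delta\ge1$ one has $P_\Delta(k)\gtrsim\min\{1,\Delta/\sqrt k\}$.
\end{enumerate}
Moreover, $P_\Delta(k)\gtrsim(1+k)^{-1/2}$ for all $0\le k\le n$.
\end{lemma}
\begin{proof}
Let $b(r,s)$ be the probability that $r$ independent uniform signs sum to $s$. By symmetry we may fix $\bm a$ and draw $\bm x$ uniformly from $\cB$, so
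\begin{equation}\label{eq:ratio}
\Pr[\ip ax=s]=\frac{b(k,s)\,b(n-k,\delta-s)}{b(n,\delta)} .
\end{equation}
Stirling's formula gives $b(r,s)=\sqrt{2/(\pi r)}\exp(-\frac{s^2}{2r}+O(\frac1r))$ for $r\ge1$, $s\equiv r\pmod 2$ and $|s|\le\min\{r,10\sqrt r\}$. For $s$ as in~(i) we obtain
\[
\Pr[\ip ax=s]=\sqrt{\frac2{\pi v}}\exp\Big(-\frac{s^2}{2v}+\frac{\delta s}{n-k}+O\Big(\frac1k\Big)\Big).
\]
Since $k/5\le v\le k$, this proves~(i).

For~(ii) we sum over $s\in I$. Pairing $s$ with $-s$ turns the linear term into a factor $\cosh(\frac{\delta s}{n-k})=e^{O(1/k)}$. Also $2e^{-s^2/(2v)}=e^{O(1/k)}\int_{s-1}^{s+1}e^{-y^2/(2v)}dy$, and these intervals tile $[-w,w]$. This gives~(ii), and~(iii) follows by monotonicity in $\Delta$.

For the last claim, take $s\in\{0,1\}$ with $s\equiv k\pmod2$ in~\eqref{eq:ratio}, and use that $b(r,s')=\Theta((1+r)^{-1/2})$ whenever $|s'|\le1$ and $s'\equiv r\pmod2$.
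\end{proof}

\section{Pairs of colorings close to orthogonal}

Two colorings $\bm x,\bm y\in\cB$ have Hamming distance $2\ell$ for some $0\le\ell\le N$. Put $h:=\ell-\frac N2$, so that $\ip xy=\delta-4h$. The quantity we have to control is
\[
f_k(\ell):=\frac{\Pr[\bm x\text{ and }\bm y\text{ both fit }\bm a]}{P_\Delta(k)^2},
\]
which depends on the pair only through $\ell$. We call the pair, or $\ell$, \emph{central} if $|h|\le N/4$.

Write $\E_\ell$ and $\Pr_\ell$ when $\bm x,\bm y$ are independent and uniform in $\cB$. Then $\ell$ is hypergeometric with $N$ draws, and its mean is within $\frac14$ of $\frac N2$. Hoeffding's bound gives $\Pr_\ell[|\ell-\E\ell|\ge z]\le2e^{-4z^2/n}$, and integrating yields $\E_\ell[e^{2(\ell-\E\ell)^2/n}]\le3$. Therefore
\begin{equation}\label{eq:overlap}
\E\nolimits_\ell\big[e^{h^2/n}\big]\le4\qquad\text{and}\qquad\Pr\nolimits_\ell[\ell\text{ is not central}]\le4e^{-n/81}.
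\end{equation}

Let $1\le k\le\frac34n$ and $\rho:=k/n$. Let $\tilde{\bm a}$ have independent Bernoulli$(\rho)$ entries, and let $|\tilde{\bm a}|$ be their sum. Then $\bm a$ is distributed as $\tilde{\bm a}$ conditioned on $|\tilde{\bm a}|=k$, and $\Pr[|\tilde{\bm a}|=k]\gtrsim k^{-1/2}$ by Stirling's formula. Consider the random vector $\bm X:=(|\tilde{\bm a}|,\langle\tilde{\bm a},\bm x\rangle,\langle\tilde{\bm a},\bm y\rangle)$. With $\phi(\theta):=1-\rho+\rho e^{\ii\theta}$, its Fourier transform at $\bm\theta=(\theta_0,\theta_1,\theta_2)$ is
\[
\hat{\bm X}(\bm\theta):=\E\big[e^{\ii\langle\bm X,\bm\theta\rangle}\big]=U^{N-\ell}\,V^\ell\,\phi(\theta_0+\theta_1+\theta_2)^\delta,
\]
where
\[
U:=\phi(\theta_0+\theta_1+\theta_2)\,\phi(\theta_0-\theta_1-\theta_2),\qquad V:=\phi(\theta_0+\theta_1-\theta_2)\,\phi(\theta_0-\theta_1+\theta_2).
\]
Multiplying out gives the identity on which the argument rests:
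\begin{equation}\label{eq:UV}
U-V=-4\rho(1-\rho)\,e^{\ii\theta_0}\sin\theta_1\sin\theta_2 .
\end{equation}
We also need decay. From $|\phi(\theta)|\le\exp(-\rho(1-\rho)(1-\cos\theta))$ we get $|UV|\le\exp(-4\rho(1-\rho)(1-z))$, where $z:=\cos\theta_0\cos\theta_1\cos\theta_2$. Moreover $1-z\ge\frac12(1-z^2)\ge\frac16\sum_{q=0}^2\sin^2\theta_q$. Since $|U|,|V|\le1$ and $\rho\le\frac34$, it follows that
\begin{equation}\label{eq:decay}
|U^jV^{j'}|\le\exp\Big(-\frac k{60}\sum_{q=0}^2\sin^2\theta_q\Big)\qquad\text{whenever }j,j'\ge\frac n{10}.
\end{equation}

\begin{lemma}\label{lem:central}
For $0\le k\le\frac34n$, all $\Delta\ge1$ and all central $\ell$, one has $f_k(\ell)\le1+C\big(\frac1n+\frac{h^2}{n^2}\big)$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Write $f:=f_k$ and $P:=P_\Delta(k)$, and let
\[
J(\theta):=\sum_{s\in I}e^{-\ii s\theta}=\frac{\sin(w\theta)}{\sin\theta}.
\]
Fourier inversion gives
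\begin{equation}\label{eq:inversion}
f(\ell)=\frac1{(2\pi)^3P^2\Pr[|\tilde{\bm a}|=k]}\int_{[-\pi,\pi]^3}\hat{\bm X}(\bm\theta)\,e^{-\ii k\theta_0}J(\theta_1)J(\theta_2)\,d\bm\theta ,
\end{equation}
and the prefactor is $O(\sqrt k/P^2)$. For $r\in\{0,1,2\}$ we have $\int_{-\pi}^\pi|\sin\theta|^re^{-k\sin^2\theta/60}d\theta\lesssim k^{-(r+1)/2}$. Using $|J(\theta)|\le\min\{w,1/|\sin\theta|\}$ and Lemma~\ref{lem:local}(iii), we deduce for $r\in\{1,2\}$ that
\begin{equation}\label{eq:onedim}
\int_{-\pi}^\pi|\sin\theta|^r\,|J(\theta)|\,e^{-k\sin^2\theta/60}\,d\theta\lesssim k^{-r/2}\min\Big\{1,\frac w{\sqrt k}\Big\}\lesssim k^{-r/2}P .
\end{equation}

\emph{Second differences.} Taking a second difference in $\ell$ replaces $U^{N-\ell}V^\ell$ in~\eqref{eq:inversion} by $U^{N-\ell-1}V^{\ell-1}(U-V)^2$. For central $\ell$, \eqref{eq:UV}, \eqref{eq:decay} and~\eqref{eq:onedim} give
\[
|f(\ell+1)-2f(\ell)+f(\ell-1)|\lesssim\frac{\sqrt k}{P^2}\cdot\rho^2\cdot\frac1{\sqrt k}\cdot\Big(\frac Pk\Big)^2=\frac1{n^2}.
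\]

\emph{Symmetry.} The substitution $\theta_2\mapsto-\theta_2$ exchanges $U$ and $V$. So $f(N-\ell)$ is given by~\eqref{eq:inversion} with $\phi(\theta_0+\theta_1+\theta_2)^\delta$ replaced by $\phi(\theta_0+\theta_1-\theta_2)^\delta$. If $\delta=0$, this shows $f(N-\ell)=f(\ell)$. If $\delta=1$, the two factors differ by $2\ii\rho e^{\ii(\theta_0+\theta_1)}\sin\theta_2$. The rest of the integrand is invariant under $(\theta_1,\theta_2)\mapsto(-\theta_1,-\theta_2)$, so we may replace this difference by its symmetrization $-2\rho e^{\ii\theta_0}\sin\theta_1\sin\theta_2$. In both cases, for central $\ell$,
\[
|f(\ell)-f(N-\ell)|\lesssim\frac{\sqrt k}{P^2}\cdot\rho\cdot\frac1{\sqrt k}\cdot\Big(\frac P{\sqrt k}\Big)^2=\frac1n .
\]
The function $\frac12(f(\ell)+f(N-\ell))$ is even in $h$ and has second differences $O(n^{-2})$ in the central range. If $\bar f$ is its value at $\lceil N/2\rceil$, we conclude that $f(\ell)=\bar f+O(\frac1n+\frac{h^2}{n^2})$ for all central $\ell$.

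\emph{Normalization.} Every fixed $k$-set is fitted by exactly a $P$-fraction of $\cB$. Hence $\E_\ell[f(\ell)]=1$. By~\eqref{eq:overlap} we have $\E_\ell[h^2]\le4n$. As $f\ge0$, restricting the average to central $\ell$ yields $1\ge\bar f\cdot(1-4e^{-n/81})-O(\frac1n)$. So $\bar f\le1+O(\frac1n)$.
\end{proof}

\section{Pairs of colorings far from orthogonal}

For $\bm x,\bm y\in\cB$, let $T$ be the smaller of the two sets $\{j:x_j\ne y_j\}$ and $\{j:x_j=y_j\}$, and put $\tau:=|T|/n$. On each of $T$ and $T^c$, the entries of $\bm x$ sum to $0$ or $1$. With $W:=\sum_{j\in T}a_jx_j$ and $W':=\sum_{j\notin T}a_jx_j$ we have
\[
\ip ax=W'+W\qquad\text{and}\qquad\ip ay=\pm(W'-W).
\]
A crude bound suffices unless $\tau$ is very small.

\begin{lemma}\label{lem:crude}
For $0\le k\le\frac34n$ and $\tau>0$ one has $f_k(\ell)\lesssim\tau^{-1/2}$.
\end{lemma}
\begin{proof}
If $k<\Delta^2$, then $f_k(\ell)\le1/P_\Delta(k)\lesssim1$. So let $k\ge\Delta^2$. Split $T$ and $T^c$ according to the sign of $\bm x$. The numbers of ones of $\tilde{\bm a}$ in the four classes are independent binomials. Once the count in the minus class of $T$ is fixed, the value of $\bm X$ determines the other three counts. Those classes have sizes at least $\tau n/2$, $n/5$ and $n/5$.

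Every atom of $\Bin(r,\rho)$ is $O((r\rho)^{-1/2})$, so every atom of $\bm X$ is $O(k^{-3/2}\tau^{-1/2})$. After conditioning on $|\tilde{\bm a}|=k$, each of the $w^2$ admissible values of $(\ip ax,\ip ay)$ has probability $O(k^{-1}\tau^{-1/2})$. Now divide by $P_\Delta(k)^2\gtrsim w^2/k$.
\end{proof}

For very small $\tau$ we show that flipping $T$ has a definite chance of spoiling the set. Define the non-decreasing function $\gamma(z):=\min\{1,z/\Delta,\sqrt z/\Delta\}$.

\begin{lemma}\label{lem:escape}
There are absolute constants $k_1,\tau_1,c_1>0$ such that for $\max\{k_1,\Delta^2\}\le k\le\frac34n$ and $0<\tau\le\tau_1$,
\[
\Pr[\bm y\text{ fits }\bm a\mid\bm x\text{ fits }\bm a]\le1-c_1\gamma(k\tau).
\]
\end{lemma}
\begin{proof}
Put $z:=k\tau$. We have
\[
\E[W^2]=\frac{k(n-k)}{n(n-1)}|T|+\frac{k(k-1)}{n(n-1)}\Big(\sum_{j\in T}x_j\Big)^2\ge\frac z4 .
\]
To bound $\E[W^4]$ we may sample with replacement. Then $W$ becomes a sum of $k$ independent variables in $\{-1,0,1\}$ with even moments $\tau$ and odd moments $\beta$, where $0\le k\beta\le\min\{1,z\}$. Expanding the fourth power gives
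\[
\E[W^4]\le z+4(k\beta)^2+3z^2+6z(k\beta)^2+(k\beta)^4\le z+14z^2 .
\]
By the Paley--Zygmund inequality, $\Pr[W^2\ge z/8]\ge\min\{1,z\}/960$. By Markov's inequality, $\Pr[W^2>k]\le15\tau$ and $\Pr[|\bm a\cap T|>k/2]\le2\tau$. Choose $k_1$ and $\tau_1$ so that $17\tau\le\min\{1,z\}/2000$. Then with probability $\Omega(\min\{1,z\})$ we have
\[
z/8\le W^2\le k\qquad\text{and}\qquad|\bm a\cap T|\le k/2 .
\]

Condition on such an outcome of $\bm a\cap T$. Since $W$ is a nonzero integer, $|W|\gtrsim\max\{1,\sqrt z\}$. The rest of $\bm a$ is a uniform $k'$-subset of $T^c$, where $k/2\le k'\le k\le\frac45|T^c|$. There are $\min\{w,|W|\}$ values $s\in I$ with $s-2W\notin I$. If $W'=s-W$ for one of them, then $\bm x$ fits and $\bm y$ does not. Each such number $s-W$ has the parity of $k'$, and $|s-W|\le2\sqrt k\le3\sqrt{k'}$. By Lemma~\ref{lem:local}(i) on the ground set $T^c$, it is attained by $W'$ with probability $\Omega(k^{-1/2})$. Altogether,
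\[
\Pr[\bm x\text{ fits and }\bm y\text{ does not}]\gtrsim\frac{\min\{1,z\}\cdot\min\{\Delta,\max\{1,\sqrt z\}\}}{\sqrt k}=\frac\Delta{\sqrt k}\,\gamma(z).
\]
It remains to divide by $P_\Delta(k)\lesssim\Delta/\sqrt k$.
\end{proof}

\section{Dominance of the central pairs}

We return to the setting of Theorem~\ref{thm:sizes}, where $\alpha$ exceeds a large constant. Let $Z$ be the number of balanced colorings that fit all rows, and let $F(\ell):=\prod_{i=1}^mf_{k_i}(\ell)$. Since $|\cB|\ge2^n/(n+1)$,
\[
\E[Z]\ge\frac{e^L}{n+1}\qquad\text{and}\qquad\frac{\E[Z^2]}{\E[Z]^2}=\E\nolimits_\ell[F(\ell)].
\]
Lemma~\ref{lem:central} shows that
\begin{equation}\label{eq:Fcentral}
F(\ell)\le\exp\Big(\lambda\Big(1+\frac{h^2}n\Big)\Big)\quad\text{for central }\ell,\qquad\text{where }\lambda:=\frac{Cm}n\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:far}
For either choice of $B$ in Theorem~\ref{thm:sizes}(b),
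\[
\E\nolimits_\ell\big[F(\ell)\cdot\mathbf 1\{\ell\text{ is not central}\}\big]\le4e^{-n/200}+Cn^2e^{B-L}.
\]
\end{lemma}
\begin{proof}
Let $\tau_0:=e^{-\alpha/100}$. If $\tau\ge\tau_0$, then $F(\ell)\le C^me^{n/200}$ by Lemma~\ref{lem:crude}. By~\eqref{eq:overlap}, the non-central pairs of this kind contribute at most $4e^{-n/81}C^me^{n/200}\le4e^{-n/200}$.

For the pairs with $\tau<\tau_0$, write $F(\ell)=R\cdot|\cB|/\E[Z]$. Here $R$ is the probability that $\bm y$ fits all rows, given that $\bm x$ does. For fixed $\bm x$ and $\tau$ there are at most $2\binom n{\tau n}\le2e^{n\tau\ln(e/\tau)}$ choices of $\bm y$, and $\tau$ takes at most $n$ values. So it suffices to show that
\begin{equation}\label{eq:goal}
n\tau\ln(e/\tau)+\ln R\le B\qquad\text{whenever }0<\tau<\tau_0 .
\end{equation}
(The value $\tau=0$ contributes at most $2/\E[Z]$.) Since $R\le1$, the left side is at most $m\alpha\tau_0\ln(e/\tau_0)\le me^{-\alpha/200}$. This settles the first choice of $B$.

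For the second choice we may assume $\kappa\ge k_1$, because otherwise $B\ge m$ and the bound just proved applies. Lemma~\ref{lem:escape} then gives $\ln R\le-\frac{c_1}2m\gamma(\kappa\tau)$. There are two cases.
\begin{itemize}
\item \emph{Case $\kappa\tau\ge1$.} Since $\kappa\ge\Delta^2$, we have $\gamma(\kappa\tau)\ge\sqrt\tau$. Also $\alpha\le100\ln(1/\tau)$ and $\tau$ is small, so $n\tau\ln(e/\tau)\le100\,m\tau\ln^2(e/\tau)\le\frac{c_1}2m\sqrt\tau$. The left side of~\eqref{eq:goal} is at most $0$.
\item \emph{Case $\kappa\tau<1$.} Now $\gamma(\kappa\tau)=\kappa\tau/\Delta$. With $\eta:=\frac{c_1\kappa}{2\alpha\Delta}$, the left side of~\eqref{eq:goal} is at most $n\tau(\ln(e/\tau)-\eta)$. This is maximized at $\tau=e^{-\eta}$, where it equals $ne^{-\eta}\le B$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}(b)]
By \eqref{eq:overlap}, \eqref{eq:Fcentral} and Jensen's inequality, the central pairs contribute at most $(4e)^\lambda=1+O(\frac mn)$ to $\E_\ell[F(\ell)]$. Together with Lemma~\ref{lem:far} and Chebyshev's inequality, this gives
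\[
\Pr[Z=0]\le\E\nolimits_\ell[F(\ell)]-1\lesssim\frac mn+n^2e^{B-L}.\qedhere
\]
\end{proof}

\section{Reducing the failure probability}

In this section $\Delta=1$, the number $\kappa\le n$ exceeds a large constant, and $u:=\kappa^{1/7}$. A non-empty set $\cS\subseteq\cB$ is \emph{spread} if at most an $e^{-u}$-fraction of the pairs in $\cS\times\cS$ have $h^2>8un$. All the remaining pairs are central, since $u\le n^{1/7}$.

\begin{lemma}\label{lem:step}
Let $\cS$ be spread and $\kappa\le k\le\min\{3\kappa,\frac34n\}$. Let $Q$ be the fraction of $\cS$ that fits $\bm a$, divided by $P:=P_1(k)$. Then
\[
\E[Q]=1,\qquad\Var[Q]\lesssim\frac un+\sqrt\kappa\,e^{-u},\qquad\Pr\Big[Q<\frac12\Big]\lesssim e^{-cu}.
\]
\end{lemma}
\begin{proof}
The mean is clear. The second moment is the average of $f_k$ over $\cS\times\cS$, so the variance bound follows from Lemma~\ref{lem:central} and $f_k\le1/P\lesssim\sqrt k$.

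For the tail bound, note that every $s\equiv k\pmod2$ satisfies
\[
\frac{\mathbf 1\{s\in I\}}P=\frac1{\pi P}\int_{-\pi/2}^{\pi/2}e^{\ii s\theta}J(\theta)\,d\theta=\psi(s)+\chi(s),
\]
where $\psi$ collects the frequencies $|\theta|\le\sqrt{u/k}$ and $\chi$ collects the others. Both are real functions on $\mathbb R$. Since $|J|\le2$, we have $\|\psi'\|_\infty\lesssim u/\sqrt k$ and $\|\chi\|_\infty\lesssim\sqrt k$. Accordingly $Q=Q'+Q''$, where $Q':=\E_{\bm x\in\cS}[\psi(\ip ax)]$ and $Q'':=\E_{\bm x\in\cS}[\chi(\ip ax)]$.

\emph{High frequencies.} Let $(\bm x,\bm y)$ be central and $\sqrt{u/k}\le|\theta_1|\le\frac\pi2$. Inverting in $\theta_0$ only and using~\eqref{eq:decay},
\[
\Big|\E\big[e^{\ii\theta_1\ip ax+\ii\theta_2\ip ay}\big]\Big|\lesssim\sqrt k\,\max_{\theta_0}|\hat{\bm X}(\bm\theta)|\le\sqrt k\,e^{-cu}.
\]
Hence $|\E[\chi(\ip ax)\chi(\ip ay)]|\lesssim k^{3/2}e^{-cu}$. The non-central pairs contribute $O(ke^{-u})$ to $\E[(Q'')^2]$. As $k\le3u^7$, we get $\E[(Q'')^2]\lesssim e^{-cu}$ with a smaller $c$. In particular $\Pr[|Q''|>\frac18]\lesssim e^{-cu}$ and $\E[Q']\ge\frac78$.

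\emph{Low frequencies.} Reveal the elements $j_1,\dots,j_k$ of $\bm a$ in random order, and consider the Doob martingale of $Q'$. Fix $j_1,\dots,j_{r-1}$. The conditional expectation of $\psi(\ip ax)$ given $j_r$ depends only on $x_{j_r}$, so it has the form $\beta_0(\bm x)+\beta_1(\bm x)x_{j_r}$. Transposing two candidates for $j_r$ couples the corresponding conditional laws of $\bm a$ so that $\ip ax$ changes by at most $2$. We can therefore take $|\beta_1(\bm x)|\le\|\psi'\|_\infty$.

The $r$-th increment of the martingale is $\Lambda(j_r)$ minus its conditional mean, where $\Lambda(j):=\E_{\bm x\in\cS}[\beta_1(\bm x)x_j]$. It has absolute value $O(u/\sqrt k)=O(1/u)$. Since $j_r$ is uniform among at least $n/4$ elements, its conditional variance is at most
\[
\frac4n\sum_{j=1}^n\Lambda(j)^2=\frac4n\E_{\bm x,\bm y\in\cS}\big[\beta_1(\bm x)\beta_1(\bm y)\ip xy\big]\lesssim\frac{u^2}k\Big(\sqrt{\frac un}+e^{-u}\Big),
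\]
where we used that $\cS$ is spread. As $n\ge u^7$, the $k$ conditional variances sum to $O(1/u)$. Freedman's inequality gives $\Pr[Q'<\E[Q']-\frac14]\le e^{-cu}$. Outside the two exceptional events, $Q\ge\frac78-\frac14-\frac18=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}(c)]
We may assume $m\le e^{u/2}$, as the claim is trivial otherwise. Let $\cS_i$ be the set of balanced colorings that fit the first $i$ rows, and let $Y_i:=|\cS_i|/\E[|\cS_i|]$. Then $Y_0=1$. While $\cS_i\neq\emptyset$ we have $Y_{i+1}=Y_iQ_{i+1}$, where $Q_{i+1}$ is defined as in Lemma~\ref{lem:step} from $\cS_i$ and row $i+1$.

Let $M_i$ be the number of pairs in $\cS_i\times\cS_i$ with $h^2>8un$, divided by $\E[|\cS_i|]^2$. Replacing the last $m-i$ sets by empty sets does not decrease $L$. So \eqref{eq:overlap}, \eqref{eq:Fcentral} and Lemma~\ref{lem:far}, applied to that system, give
\[
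\E[M_i]\le e^{1/2-4u}\,\E\nolimits_\ell\big[e^{h^2/n}\big]+4e^{-n/200}+Cn^2e^{-\sqrt n}\lesssim e^{-4u}.
\]
Hence $\Pr[M_i>e^{-3u}]\lesssim e^{-u}$. If $M_i\le e^{-3u}$ and $Y_i\ge e^{-u}$, then $\cS_i$ is spread.

Let $\cE_i$ be the event that for all $j<i$, the set $\cS_j$ is spread and $Q_{j+1}\ge\frac12$. The polynomial $2-q+2(q-1)^2$ is positive everywhere, and it is at least $1/q$ for $q\ge\frac12$. So in Lemma~\ref{lem:step} we have $\E[Q^{-1}\mathbf 1\{Q\ge\frac12\}]\le1+2\Var[Q]$. Applying this row by row,
\[
\E\big[Y_i^{-1}\mathbf 1_{\cE_i}\big]\le\exp\Big(Cm\Big(\frac un+\sqrt\kappa\,e^{-u}\Big)\Big)\lesssim e^{u/2},
\]
because $\alpha$ is large and $m\le e^{u/2}$. Markov's inequality gives $\Pr[\cE_i\text{ and }Y_i<e^{-u}]\lesssim e^{-u/2}$.

If $\cE_i$ holds and $\cE_{i+1}$ fails, then $M_i>e^{-3u}$, or $Y_i<e^{-u}$, or else $\cS_i$ is spread and $Q_{i+1}<\frac12$. Thus $\Pr[\cE_i\setminus\cE_{i+1}]\lesssim e^{-cu}$. Summing over $i$ shows that $\cE_m$ fails with probability $O(me^{-cu})$. On $\cE_m$ the set $\cS_m$ is non-empty.
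\end{proof}

\section{Proof of the main theorems}

Now the sizes $k_1,\dots,k_m$ are independent $\Bin(n,p)$ variables and $\alpha\to\infty$. They are all at most $\frac34n$ except with probability $me^{-n/8}$, so we can apply Theorem~\ref{thm:sizes} conditionally on them.

We first estimate a single term of $L$. The function $G$ is concave on $[0,\infty)$ with $G(0)=0$, so $0<zG'(z)/G(z)\le1$ for $z>0$. As $z\to0$, this ratio tends to $1$ and $G(z)=\sqrt{2/\pi}\,z\,(1+O(z^2))$.

\begin{lemma}\label{lem:binomial}
Let $d$ be large, $K\sim\Bin(n,p)$ and $1\le\Delta\le\sigma/2$. Define $\xi$ and $\xi'$ by
\[
\ln P_\Delta(K)=\ln G\Big(\frac{w(K)}\sigma\Big)+\xi,\qquad\log_2P_1(K)=-\alpha_*-\frac12+\mathbf 1\{K\text{ is odd}\}+\xi' .
\]
Both $\xi$ and $\xi'$ have second moment $O(1/d)$, and both are $O((1+|K-d|)/d)$ when $|K-d|\le d/2$. Moreover $\E[\xi']=O(1/d)$.
\end{lemma}
\begin{proof}
Write $K(n-K)/n=\sigma^2(1+\zeta)$, so that
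\[
\zeta=\frac{(1-2p)(K-d)-(K-d)^2/n}{\sigma^2}.
\]
Then $|\zeta|\lesssim|K-d|/d$, $\E[\zeta^2]\lesssim1/d$ and $\E[\zeta]=-1/n$.

Suppose that $|K-d|\le d/2$. Then $\Delta^2\le K\le\frac34n$ and $1+\zeta\ge\frac18$. Lemma~\ref{lem:local}(ii) and $zG'(z)\le G(z)$ give $|\xi|\le\frac12|\ln(1+\zeta)|+O(1/d)$. For $\Delta=1$ we have $\log_2w(K)=\mathbf 1\{K\text{ is odd}\}$. Also $\log_2(\sigma\sqrt{\pi/2})=\alpha_*+\frac12$. The same lemma and the expansion of $G$ therefore give
\[
\xi'=-\frac12\log_2(1+\zeta)+O\Big(\frac1d\Big)=-\frac\zeta{2\ln2}+O\Big(\zeta^2+\frac1d\Big).
\]

The event $|K-d|>d/2$ has probability at most $2e^{-d/12}$. By the last claim of Lemma~\ref{lem:local}, $\xi$ and $\xi'$ are always $O(\ln(2+K+d))$. By Cauchy--Schwarz, this event contributes $O(1/d)$ to $\E[|\zeta|]$ and to the first two moments of $\xi$ and $\xi'$. All claims follow.
\end{proof}

Passing to subsequences, we may assume that either $\ln(1+d)\le\alpha$ for all $n$, or $\ln(1+d)>\alpha$ for all $n$.

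\paragraph{The easy range $\ln(1+d)\le\alpha$.}
Let $\bar k$ be the average set size. With probability at least $1-1/\alpha$ we have $\bar k\le\alpha d$. In that case the last claim of Lemma~\ref{lem:local} and concavity of the logarithm give
\begin{equation}\label{eq:easy}
L\ge n\ln2-Cm-\frac m2\ln(1+\bar k)\ge\Big(\ln2-\frac12-o(1)\Big)n\ge\frac n6 .
\end{equation}
So $\disc(\bm A)\le1$ with high probability, by Theorem~\ref{thm:sizes}(b) with $B\le m$. In this range $D\lesssim\sigma2^{-\alpha}\to0$, and both $\alpha_*$ and $\mu$ are at most $\frac12\log_2(1+d)+C\le\frac34\alpha$. This proves all three theorems here, apart from the explicit failure probability and the estimate for $\mu$. We treat those two points below for both ranges.

\paragraph{The main range $\ln(1+d)>\alpha$.}
Here
\begin{equation}\label{eq:range}
d\to\infty\qquad\text{and}\qquad m\ge\frac n{\ln(1+n)} .
\end{equation}
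Each size is odd with probability $\frac12(1-(1-2p)^n)=\frac12+O(e^{-2d})$. So with high probability the number $m_{\rm odd}$ of odd sets is $(\frac12+o(1))m$, and at least half of the sets have size at least $d/2$. For $\Delta=1$, Lemma~\ref{lem:binomial} gives
\begin{equation}\label{eq:Lone}
\frac L{\ln2}=n-\alpha_*m+\Big(m_{\rm odd}-\frac m2\Big)+\sum_{i=1}^m\xi_i' .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the main range, the last two terms of~\eqref{eq:Lone} are $o(m)$ with high probability. In case~(b) this gives $L\le-\varepsilon m/2$, and Theorem~\ref{thm:sizes}(a) applies. In case~(a) it gives $L\ge\varepsilon m/2$, and Theorem~\ref{thm:sizes}(b) applies, since both $me^{-c\alpha}$ and $\ln n$ are $o(m)$.

Now suppose in case~(a) that $d\ge(\ln n)^8$. Except with probability $2me^{-d^{1/3}/3}$, all sizes satisfy $|k_i-d|\le d^{2/3}$. In the easy range this implies~\eqref{eq:easy}. In the main range it implies $\sum_i|\xi_i'|=o(m)$. There we also have $m_{\rm odd}\ge(\frac12-\frac\varepsilon8)m$ except with probability $e^{-c\varepsilon^2m}\le e^{-\sqrt n}$, and then $L\ge\varepsilon m/2$ by~\eqref{eq:Lone}. In both ranges $L\ge me^{-c\alpha}+\sqrt n$ for large $n$. Theorem~\ref{thm:sizes}(c) with $\kappa=d/2$ now bounds the total failure probability by $Cm\exp(-cd^{1/7})$. The prefactor can be absorbed into the exponent because $\ln m=o(d^{1/7})$.
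\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twopoint}]
We work in the main range. By definition $G(D/\sigma)=2^{-\alpha}$, so $D=o(\sigma)$. For any integer $1\le\Delta\le\lceil D\rceil$ we thus have $\Delta=o(\sigma)$, and Lemma~\ref{lem:binomial} gives
\[
L=\sum_{i=1}^m\ln\frac{G(w(k_i)/\sigma)}{G(D/\sigma)}+\sum_{i=1}^m\xi_i .
\]
The second sum has expected absolute value $O(m/\sqrt d)$, so it is $o(m/\Delta)$ with high probability. Also with high probability, each of the values $\Delta$ and $\Delta+1$ occurs at least $m/3$ times among the $w(k_i)$. Finally,
\[
\ln\frac{G((\Delta+1)/\sigma)}{G(\Delta/\sigma)}=(1+o(1))\ln\Big(1+\frac1\Delta\Big)\ge\frac1{2\Delta},
\qquad\text{and}\qquad\frac m\Delta\ge\frac{\sqrt n}{\ln(1+n)}
\]
by~\eqref{eq:range}.

Take $\Delta=\lceil D\rceil$. All terms of the first sum are non-negative, and those with $w(k_i)=\Delta+1$ are at least $\frac1{2\Delta}$. Hence $L\ge\frac m{7\Delta}$ with high probability. We apply Theorem~\ref{thm:sizes}(b) with $\kappa=d/2$ and the second choice of $B$. Since $\alpha\Delta\le\sqrt d\ln(1+d)$,
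\[
\frac B{m/\Delta}=\alpha\Delta\exp\Big(-\frac{cd}{2\alpha\Delta}\Big)\to0 .
\]
So $n^2e^{B-L}\to0$, and $\disc(\bm A)\le\lceil D\rceil$ with high probability.

If $D\ge2$, take $\Delta=\lfloor D\rfloor-1$. Now all terms of the first sum are non-positive, and those with $w(k_i)=\Delta$ are at most $-\frac1{2\Delta}$. Hence $L\le-\frac m{7\Delta}$ with high probability, and Theorem~\ref{thm:sizes}(a) gives $\disc(\bm A)\ge\lfloor D\rfloor$ with high probability. If $D<2$, the same conclusion holds because with high probability some set has odd size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Here $d=\alpha t\to\infty$ in both ranges, so Lemma~\ref{lem:binomial} gives $\mu=\alpha_*+O(1/d)$. It remains to treat the main range, where $n\le m^2$ for large $n$. With $\Delta=1$ and $\kappa=d/2$, the second choice of $B$ is $ne^{-ct/2}$, which is at most $1$ for $t\ge C\ln m$. By Theorem~\ref{thm:sizes}(a) and~(b),
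\[
\Pr[L\ge m^{1/4}]-o(1)\le\Pr[\disc(\bm A)\le1]\le\Pr[L\ge-m^{1/4}]+o(1).
\]
The mean of $L/\ln2$ is $n-\mu m$. In~\eqref{eq:Lone}, the variable $m_{\rm odd}$ is binomial with variance $(1+o(1))\frac m4$, while $\sum_i\xi_i'$ has variance $O(m/d)=o(m)$. So the distribution function of
\[
\frac2{\sqrt m}\Big(\frac L{\ln2}-(n-\mu m)\Big)
\]
converges uniformly to $\Phi$. Both bounds above are therefore $\Phi\big(2(n-\mu m)/\sqrt m\big)+o(1)$.
\end{proof}

\section{Open problems and conjectures}

Theorem~\ref{thm:window} needs $t\ge C\ln m$. For much smaller $t$, many elements lie in no set at all and solutions come in large clusters. We expect this to move the threshold by more than $\sqrt m$ away from $\mu m$, although Theorem~\ref{thm:main} limits the shift to $o(m)$.

\begin{openquestion}
Where is the critical window centered, and what is its shape, when $t\to\infty$ and $t=o(\log m)$?
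\end{openquestion}

Theorems~\ref{thm:main}--\ref{thm:window} all assume $n/m\to\infty$, which is what makes the term $m/n$ in Theorem~\ref{thm:sizes}(b) vanish.

\begin{openquestion}
Is the discrepancy still concentrated on two values when $n=m$ and $pn\to\infty$?
\end{openquestion}

Finally, our proofs rely on the independence of the sets, which fails in the model of Ezra and Lovett~\cite{EL16}.

\begin{openquestion}
Suppose that every element chooses exactly $t$ random sets, where $t\to\infty$ and $t\le m/2$. Does the threshold of Theorem~\ref{thm:main}, with $p=t/m$, remain correct up to $o(m)$?
\end{openquestion}

\end{document}
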